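# Strict feasibility of barrier methods of every order for gradient constrained optimal control of the Poisson equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider barrier methods in function space for distributed control of the Poisson equation with quadratic cost and a pointwise bound on the Euclidean norm of the gradient of the state. The existing theory guarantees a strictly feasible central path only for rational barriers of order $r>d+1$, where $d$ is the space dimension. For smooth domains and data we show that the path is strictly feasible for every order $r\ge1$ in every dimension, and in particular for the logarithmic barrier $r=1$. Moreover, the barrier integrand is bounded pointwise, uniformly in the barrier parameter $\mu\in(0,1]$. The slack is therefore at least $e^{-C/\mu}$ for $r=1$ and at least $C^{-1}\mu^{r/(r-1)}$ for $r>1$, and both bounds are sharp in every dimension up to the value of $C$. The proof rests on maximum principles for the fourth order optimality system.

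**Key words.** interior point method, logarithmic barrier, gradient state constraints, strict feasibility, maximum principle

**AMS subject classifications.** 90C51, 49K20, 35B50

## 1. Introduction.

Bounds on the gradient of the state are the simplest model for stress constraints in the optimal control of partial differential equations. Optimality conditions for such problems were derived in [3], and finite element approximations were studied in [2, 5, 12]. Since the multipliers are measures, one usually solves a family of regularized problems, obtained either by Moreau–Yosida approximation [9] or by adding a barrier functional [15, 17].

The attraction of a barrier method is that its subproblems are smooth and their solutions feasible. In function space, smoothness is not automatic. An integral barrier can remain finite when the state touches the bound on a set of measure zero. If a minimizer does so, its optimality system may still contain a measure, and the usual justification of Newton's method is lost.

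The established remedy, due to Schiela [14], replaces the logarithm by a rational barrier of sufficiently high order $r$. Schiela and Wollner [15] developed this theory for gradient bounds. They showed that a state of class $C^{1,\beta}$, $0<\beta<1$, is strictly feasible if $r-1>d/\beta$ [15, Theorem 4.2]. This requires $r>3$ in two and $r>4$ in three dimensions, and their computations use $r=6$. The argument combines an $L^1$-bound on the barrier integrand with Hölder continuity of the slack. The same mechanism is used in second gradient elasticity [8] and in the recent analysis of function space barrier methods in [1, Remark 3.3]. It gives no information on the logarithmic barrier.

In this paper we show that no condition on the order is needed for the basic model problem. We consider distributed control of the Poisson equation on a smooth domain, with quadratic cost and the constraint $|\nabla u|^2\le\psi$ on all of $\overline\Omega$, where $\psi>0$ is of class $C^2$. We prove that in every dimension the state $u_\mu$ on the central path satisfies

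$$
\psi-|\nabla u_\mu|^2\ \ge\ \begin{cases} e^{-C/\mu} & r=1,\\ C^{-1}\mu^{r/(r-1)} & r>1,\end{cases}\qquad 0<\mu\le1, \tag{1.1}
$$

and that both rates are attained. Thus the logarithmic barrier yields a true interior point method in function space. Its central path is analytic, the barrier gradients are continuous functions, and Newton's method converges locally quadratically. We need neither an $L^p$-cost with $p>d$ nor bounds on the control, which are the usual means of obtaining states in $C^1(\overline\Omega)$.

The starting point is an observation on the structure of the optimality system. Let $q$ be the control, $s$ the slack, and $m(s)=\mu^rs^{-r}$. If $\nabla u$ is frozen to the first unit vector and lower order terms are dropped, the system reads

$$
\Delta s=2\,\partial_1q,\qquad \Delta q=-2\,\partial_1m(s).
$$

This is a stationary viscous version of the $p$-system of gas dynamics, with volume $s$, velocity $q$, and pressure $m(s)$. Its Riemann invariants are $\pm q+\int_s\sqrt{-m'}$, and the integral diverges at $s=0$ exactly when $r\ge1$. A maximum principle for these invariants therefore keeps the slack positive.

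Invariant regions of this kind go back to Weinberger [16] and to Chueh, Conley, and Smoller [4]. Maximum principles for combinations of derivatives of solutions to fourth order equations were introduced by Miranda [10] and developed in, e.g., [6, 13]. Our comparison function near the boundary is a nonlinear version of Miranda's function $|\nabla u|^2-u\Delta u$. To our knowledge these ideas have not been applied to barrier methods. Most of the work lies at the boundary, where the Riemann invariants alone do not suffice.

The method uses the specific form of the problem. It does not cover the abstract framework of [15], in which the conclusion is false (section 6.2). It also does not cover the pure $L^p$-cost, the explicit control bounds, or the fourth order state equation considered there. For the logarithmic barrier with small $\mu$, constant $\psi$, and a boundary of positive mean curvature, we extend strict feasibility to self-concordant control costs. These include symmetric control bounds that are themselves treated by a logarithmic barrier.

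Section 2 introduces the problem and its optimality system. Section 3 proves the a priori estimate, from which we derive strict feasibility in section 4. Section 5 draws the consequences for the central path, and section 6 contains two examples.

## 2. Gradient constrained problems and their barrier approximation.

We work under the following hypothesis throughout.

*Assumption 1.* Let $d\ge1$ and $\beta\in(0,1)$. The set $\Omega\subset\mathbb R^d$ is a bounded domain of class $C^{3,\beta}$. Further, $\nu>0$, $u^d\in C^{0,\beta}(\overline\Omega)$, and $\psi\in C^2(\overline\Omega)$ with $\psi_0:=\min\psi>0$.

We set $\Psi:=\max\psi$. We write $n$ for the outer normal and $H$ for the sum of the principal curvatures of $\partial\Omega$, so that $H=d-1$ for the unit ball. Let $S:L^2(\Omega)\to H^2(\Omega)\cap H^1_0(\Omega)$ be the solution operator of $-\Delta u=q$. The problem

$$
\min_{q\in L^2(\Omega)}J(q):=\frac\nu2\|Sq-u^d\|_{L^2(\Omega)}^2+\frac12\|q\|_{L^2(\Omega)}^2\quad\text{s.t.}\quad|\nabla Sq|^2\le\psi\ \text{ a.e. in }\Omega \tag{2.1}
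$$

has a unique solution $\bar q$, because $J$ is strongly convex and the feasible set is closed, convex, and contains $0$.

For $r\ge1$ and $\mu\in(0,1]$ we use the barrier functions of [14, 15],

$$
l(\sigma):=-\mu\ln\sigma\quad(r=1),\qquad l(\sigma):=\frac{\mu^r}{(r-1)\sigma^{r-1}}\quad(r>1),
$$

with $l(\sigma)=\infty$ for $\sigma\le0$. The barrier problem is

$$
\min_{q\in L^2(\Omega)}J_\mu(q):=J(q)+\int_\Omega l(\psi-|\nabla Sq|^2)\,dx. \tag{2.2}
$$

For $\sigma>0$ we define

$$
m(\sigma):=-l'(\sigma)=\frac{\mu^r}{\sigma^r},\qquad c(\sigma):=\sqrt{l''(\sigma)}=\frac{\sqrt r\,\mu^{r/2}}{\sigma^{(r+1)/2}},\qquad \Phi(\sigma):=\int_\sigma^\Psi c .
$$

Then $\Phi(\sigma)\to\infty$ as $\sigma\to0$, and

$$
k(\sigma):=\sigma c(\sigma)=\frac{r\,m(\sigma)}{c(\sigma)}=k(\Psi)+\frac{r-1}2\,\Phi(\sigma). \tag{2.3}
$$

For $r=1$ we have $k\equiv\sqrt\mu$ and $\Phi(\sigma)=\sqrt\mu\ln(\Psi/\sigma)$.

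**Definition 2.1.** *Let $X:=\{q\in C^{2,\beta}(\overline\Omega)\mid q=0\text{ on }\partial\Omega\}$. For $q\in X$ set*

$$
u:=Sq\in C^{3,\beta}(\overline\Omega),\qquad s:=\psi-|\nabla u|^2,\qquad g:=\nu(u-u^d).
$$

*We call $q$ an* interior solution *if $s>0$ on $\overline\Omega$ and*

$$
\Delta q=g-2\operatorname{div}\big(m(s)\nabla u\big)\quad\text{in }\Omega. \tag{2.4}
$$

By the *data* we mean $\Omega$, $\psi$, $\nu$, $r$, and an upper bound for $\|u^d\|_{L^\infty(\Omega)}$. Unless stated otherwise, $C$ denotes constants that depend only on the data, and hence not on $\mu$. Every interior solution satisfies

$$
|\nabla u|\le\sqrt\Psi,\qquad |u|\le U:=\sqrt\Psi\operatorname{diam}\Omega,\qquad |g|\le C,
$$

as well as $|\nabla s|\le C(1+|D^2u|)$ and $q^2\le d\,|D^2u|^2$, where $|D^2u|$ is the Frobenius norm. The equations are invariant under the change of sign $(q,u,u^d)\mapsto(-q,-u,-u^d)$.

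**Lemma 2.2.** *An interior solution $q$ is the unique minimizer of* (2.2). *It satisfies*

$$
\Delta q=g+2c(s)^2\,\nabla u\cdot\nabla s+2m(s)\,q\quad\text{in }\Omega, \tag{2.5a}
$$

$$
\Delta s=\Delta\psi-2|D^2u|^2+2\,\nabla u\cdot\nabla q\quad\text{in }\Omega, \tag{2.5b}
$$

$$
\partial_ns=\partial_n\psi+2H(\psi-s)\quad\text{on }\partial\Omega. \tag{2.5c}
$$

*In particular, $|\partial_ns|\le h$ on $\partial\Omega$ with a constant $h$ that depends only on the data.*

*Proof.* Let $\tilde q\in L^2(\Omega)$ and $\varphi:=S(\tilde q-q)$. Testing (2.4) with $\varphi$ gives

$$
\int_\Omega g\varphi+q(\tilde q-q)+2m(s)\nabla u\cdot\nabla\varphi\,dx=0. \tag{2.6}
$$

Since $v\mapsto l(\psi(x)-|v|^2)$ is convex on $\mathbb R^d$, it follows that $J_\mu(\tilde q)\ge J_\mu(q)+\frac12\|\tilde q-q\|^2_{L^2(\Omega)}$.

Equations (2.5a) and (2.5b) follow from $m'=-c^2$ and $\Delta u=-q$. On $\partial\Omega$ we have $\nabla u=(\partial_nu)n$ and $0=\Delta u=\partial_{nn}u+H\partial_nu$. Hence $\partial_n|\nabla u|^2=-2H|\nabla u|^2$, which is (2.5c). ∎

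## 3. Maximum principles for the optimality system.

All comparison arguments of this section use the following computation.

**Lemma 3.1.** *Let $q$ be an interior solution and $x_1\in\Omega$. Let $F(t,\sigma)$ be of class $C^2$ near $(u(x_1),s(x_1))$, and let $\theta$ be of class $C^2$ near $x_1$. Assume that $w:=F_\sigma$ satisfies, for a constant $K\ge0$,*

$$
w_\sigma\le0,\qquad w_t=c(\sigma)^2+K^2-w^2, \tag{3.1}
$$

*and set $R_F:=2wF_t+F_{tt}$. If $V:=q-F(u,s)+\theta$ has a local maximum at $x_1$, then at this point*

$$
0\ge w\big(2|D^2u|^2-\Delta\psi+2\nabla u\cdot\nabla\theta\big)+(2m+F_t)\,q-R_F|\nabla u|^2-2K^2\nabla u\cdot\nabla s+g+\Delta\theta. \tag{3.2}
$$

*Proof.* At $x_1$ we have $\nabla q=w\nabla s+F_t\nabla u-\nabla\theta$ and

$$
0\ge\Delta V=\Delta q-w\Delta s+F_tq-w_\sigma|\nabla s|^2-2w_t\nabla u\cdot\nabla s-F_{tt}|\nabla u|^2+\Delta\theta.
$$

Insert (2.5a), (2.5b), and the expression for $\nabla q$. The coefficient of $\nabla u\cdot\nabla s$ becomes $2(c^2-w^2-w_t)=-2K^2$. Dropping the nonnegative term $-w_\sigma|\nabla s|^2$ yields (3.2). ∎

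**Theorem 3.2** (A priori estimate). *Let Assumption* 1 *hold, $r\ge1$, and $\mu\in(0,1]$. Set $L:=1$ if $r>1$ or if*

$$
\partial_n\psi+2H\psi>0\quad\text{on }\partial\Omega, \tag{3.3}
$$

*and $L:=\mu^{-1/2}$ otherwise. Then every interior solution satisfies*

$$
M:=\max_{\overline\Omega}\big(|q|+\Phi(s)\big)\le CL.
$$

The proof occupies the rest of this section.

### 3.1. Conventions.

We argue by contradiction. Consider a sequence of interior solutions with the same data, but possibly different $\mu$ and $u^d$, along which $M/L\to\infty$. We suppress the index. All statements below are meant for all but finitely many members of the sequence, and $o(\cdot)$ refers to this limit. Note that $|q|\le M$ and $0\le\Phi(s)\le M$.

Three constants $A\ge\max\{3,\psi_0\}$, $B\ge1$, and $\delta>0$ will be chosen, each in terms of the data alone. The constants hidden in $\lesssim$ may depend on the data and on $A,B,\delta$, whereas $C$ does not depend on $A,B,\delta$. We set

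$$
G:=AL,\qquad t_1:=\frac\delta M,\qquad K:=\sqrt{LM},\qquad \hat c:=\sqrt{c^2+K^2},\qquad \hat\Phi(\sigma):=\int_\sigma^\Psi\hat c .
$$

Then $L\le K=o(M)$, and $0\le\hat\Phi-\Phi\le K\Psi=o(M)$ on $(0,\Psi]$. We will repeatedly use that

$$
\Phi(\sigma)\gtrsim M\quad\Longrightarrow\quad L\sigma+\frac{LM}{c(\sigma)}=o(1), \tag{3.4}
$$

and that for $r=1$ even

$$
\Phi(\sigma)\gtrsim M\quad\Longrightarrow\quad \sigma+\frac1{c(\sigma)}=o(M^{-N})\ \text{ for every }N. \tag{3.5}
$$

To see this, let $\Phi(\sigma)\ge\kappa M$ with a fixed $\kappa>0$. If $r=1$, then

$$
\sigma\le1/c(\sigma)\le\Psi\mu^{-1/2}e^{-\kappa M/\sqrt\mu}\le\Psi e^{-\kappa M}
$$

as soon as $\kappa M\ge1$. If $r>1$, then $k(\sigma)\gtrsim M$ by (2.3). Hence $\sigma\to0$ and $M/c(\sigma)\lesssim\sigma$.

### 3.2. Reduction to the boundary.

We first use the Riemann invariants to locate the minimum of the slack.

**Lemma 3.3.** *Along the sequence, $\varepsilon:=\min_{\overline\Omega}s$ is attained at a point $x_0\in\partial\Omega$, and $\Phi(\varepsilon)\ge M/2$. Moreover,*

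$$
q+\hat\Phi(s)\le\hat\Phi(\varepsilon)\ \text{ on }\{u\ge0\},\qquad q+\hat\Phi(s)\le\hat\Phi(\varepsilon)-3G\ \text{ on }\{u\ge t_1\}, \tag{3.6}
$$

*the same holds for $(-q,-u)$, and*

$$
\partial_ns(x_0)\le0,\qquad |\partial_nq(x_0)|\le(h+o(1))\,c(\varepsilon). \tag{3.7}
$$

*Proof.* Define the even function $\Theta\ge0$ by $\Theta(0)=0$ and

$$
\Theta'(t)=\frac{8G}{\psi_0}\big(\tanh(t/t_1)+\sinh(2Bt)\big).
$$

On $[-U,U]$ it satisfies

$$
\Theta+|\Theta'|\lesssim L,\qquad B\max\{L,|\Theta'|\}\le\Theta''\lesssim LM,\qquad |\Theta'''|\lesssim M\Theta''. \tag{3.8}
$$

For the moment let $\varepsilon>0$ be a free parameter, and set

$$
s_*:=\varepsilon e^{\Theta(u)},\qquad q_*:=-r\,\Theta'(u)(\psi-s_*).
$$

The inequality

$$
|q-q_*|+\hat\Phi(s)\le\hat\Phi(s_*)\quad\text{on }\overline\Omega \tag{3.9}
$$

holds for small $\varepsilon$, and it implies $\varepsilon\le s_*\le s$. We fix the largest $\varepsilon$ for which it holds. Then equality is attained at some point $x_0\in\overline\Omega$.

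We have $|q_*|\lesssim L$. Evaluating (3.9) at a point where $|q|+\Phi(s)=M$ shows that $\Phi(\varepsilon)\ge M/2$. It follows that $\Phi(s_*)\gtrsim M$ on $\overline\Omega$. Indeed, $\Phi(s_*)=\Phi(\varepsilon)-\sqrt\mu\,\Theta(u)$ for $r=1$, while for $r>1$ we use $s_*\lesssim\varepsilon$ and (2.3). In particular, $Ls_*=o(1)$.

Suppose that $x_0\in\Omega$. After a change of sign we may assume that at $x_0$

$$
\zeta:=q-q_*=\hat\Phi(s_*)-\hat\Phi(s)\ge0.
$$

Lemma 3.1 applies with $F=-\hat\Phi(\sigma)$ and $\theta=-q_*-\hat\Phi(s_*)$. Dividing (3.2) by $w=\hat c(s)\ge K$, we obtain at $x_0$

$$
0\ge2|D^2u|^2-\Delta\psi+2\Big(\nabla u\cdot\nabla\theta+\frac{m}{\hat c}\,q\Big)+\frac{g+\Delta\theta-2K^2\nabla u\cdot\nabla s}{\hat c}. \tag{3.10}
$$

Here

$$
\nabla\theta=r\Theta''(\psi-s_*)\nabla u+r\Theta'(\nabla\psi-s_*\Theta'\nabla u)+s_*\hat c(s_*)\,\Theta'\nabla u.
$$

Equality in (3.9) gives $\hat\Phi(s_*)\le2M$ at $x_0$, so that $s_*\hat c(s_*)\lesssim M$ by (2.3). Differentiating once more, and using (3.8), $|\Delta u|=|q|\le M$, and $\sigma|\hat c'(\sigma)|\le\frac{r+1}2\hat c(\sigma)$, we find at $x_0$

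$$
|\nabla\theta|\lesssim LM,\qquad |\Delta\theta|\lesssim M\big(\Theta''+L|q|+L^2\big)\lesssim LM^2. \tag{3.11}
$$

We first show that $s(x_0)$ is small. Since $q\ge q_*\gtrsim-L$ and $m/\hat c\le k(s)\lesssim M$, the estimates (3.10) and (3.11) give

$$
|D^2u|^2\lesssim KM+K|D^2u|.
$$

Hence $|q|=o(M)$ and $\zeta=o(M)$, and consequently $\Phi(s)\gtrsim M$.

We may now apply (3.4) to both $s$ and $s_*$. Since $0\le\hat c-c\le K^2/c$, this yields

$$
s_*\hat c(s_*)=k(s_*)+o(1),\qquad r\,m(s)/\hat c(s)=k(s)+o(1).
$$

By (3.11) and $L\le\Theta''$, the last term of (3.10) is $o(1)(\Theta''+|D^2u|)$. Using $|\nabla u|^2=\psi-s$ and $q=q_*+\zeta$, we obtain

$$
\nabla u\cdot\nabla\theta+\frac m{\hat c}\,q\ \ge\ r\Theta''(\psi-s_*)(\psi-s)-C|\Theta'|+\Theta'Z+\frac m{\hat c}\,\zeta,
$$

where

$$
Z:=k(s_*)(\psi-s)-k(s)(\psi-s_*)=\big(k(s_*)-k(s)\big)(\psi-s)-k(s)(s-s_*).
$$

If $r=1$, then $|Z|\le s=o(1)$. If $r>1$, then (2.3) and $\zeta\ge\int_{s_*}^sc\ge c(s)(s-s_*)$ imply $|Z|\lesssim\zeta$. In this case $|\Theta'|\lesssim1$ and $m/\hat c\gtrsim M$, so that $\Theta'Z+m\zeta/\hat c\ge0$. In both cases (3.10) yields

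$$
0\ge(2\psi_0^2-o(1))\,\Theta''-C(1+|\Theta'|).
$$

We fix $B$ so large that this contradicts (3.8).

Thus $x_0\in\partial\Omega$. There $u=q=q_*=0$ and $s_*=\varepsilon$, so that $s(x_0)=\varepsilon=\min s$. The estimates (3.6) follow from (3.9), because $\psi-s_*\ge\psi_0/2$ and $\Theta'(t)\ge6G/\psi_0$ for $t\ge t_1$.

Finally, both functions $\pm(q-q_*)+\hat\Phi(s)-\hat\Phi(s_*)$ are maximal at $x_0$, and $\nabla s_*(x_0)=0$. Hence $|\partial_n(q-q_*)|\le-\hat c(\varepsilon)\,\partial_ns$ at $x_0$. Since $|\partial_nq_*|\lesssim LM=o(c(\varepsilon))$ and $\hat c(\varepsilon)=(1+o(1))c(\varepsilon)$, this proves (3.7). ∎

Since $\varepsilon\to0$, the first inequality in (3.7) contradicts (2.5c) if (3.3) holds. This proves Theorem 3.2 in that case. From now on, $L=\mu^{-1/2}$ if $r=1$.

### 3.3. The boundary layer.

We have $|\partial_nu(x_0)|^2\ge\psi_0-\varepsilon$, and after a change of sign we may assume $\partial_nu(x_0)<0$.

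The function $y\mapsto Mu(x_0+y/M)$ has its Laplacian bounded by $1$ and its gradient bounded by $\sqrt\Psi$, and it vanishes on the rescaled boundary. The local $W^{2,p}$-estimate [7, Theorem 9.13] and Morrey's inequality therefore give

$$
|\nabla u(x)-\nabla u(x_0)|\le C(M|x-x_0|)^{1/2}\qquad\text{for }|x-x_0|\le1/M.
$$

Hence there is $\delta_0>0$, depending only on the data, such that

$$
|\nabla u|^2\ge\psi_0/4\quad\text{and}\quad u>0\qquad\text{in }\Omega\cap B_\rho(x_0),\quad\rho:=\delta_0/M.
$$

Here the positivity of $u$ follows by integration along the inner normals. We define

$$
\Omega_1:=\{x\in\Omega\cap B_\rho(x_0)\mid u(x)<t_1\},\qquad \theta_1:=G\Big(\frac u{t_1}-\frac{3|x-x_0|^2}{\rho^2}\Big),
$$

and fix $\delta$ such that $\psi_0/(4\delta)-6\sqrt\Psi/\delta_0\ge5$. Then

$$
\nabla u\cdot\nabla\theta_1\ge5GM,\qquad|\Delta\theta_1|\lesssim LM^2\qquad\text{in }\Omega_1. \tag{3.12}
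$$

Next we modify the Riemann invariant so that it stays bounded as $s\to0$ on $\{u=0\}$. Since $\Phi(\varepsilon)>G$, there is $\sigma_1>0$ with

$$
\int_\varepsilon^{\varepsilon+\sigma_1}c=G. \tag{3.13}
$$

For $t\ge0$ and $\sigma>0$ let $w$ and $F$ be given by

$$
w_t=\hat c(\sigma)^2-w^2,\qquad w(0,\sigma)=\hat c(\sigma+\sigma_1),\qquad F(t,\sigma):=-\int_\sigma^\Psi w(t,\cdot).
$$

By comparison for this Riccati equation, $w$ increases in $t$, and

$$
\hat c(\sigma+\sigma_1)\le w\le\hat c(\sigma),\qquad w\ge c\tanh(ct)\ge\tfrac12c\min\{1,ct\}, \tag{3.14}
$$

where $c=c(\sigma)$. Further, $w_\sigma\le0$, because this holds at $t=0$ and $(w_\sigma)_t=(c^2)'-2ww_\sigma$. For $\varepsilon\le\sigma\le\Psi$ we claim that

$$
0\le-F_t\le\min\{m,\,Gc\},\qquad R_F\le0. \tag{3.15}
$$

The first assertion follows from (3.13) and

$$
0\le-F_t=\int_\sigma^\Psi(\hat c^2-w^2)\le\int_\sigma^\Psi\big(c^2-c(\cdot+\sigma_1)^2\big)\le\int_\sigma^{\sigma+\sigma_1}c^2.
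$$

For the second, $R_F$ vanishes at $\sigma=\Psi$, and $w_{tt}=-2ww_t$ gives $\partial_\sigma R_F=2w_\sigma F_t\ge0$.

**Lemma 3.4.** *Along the sequence, $V:=q-F(u,s)+\theta_1$ attains its maximum over $\overline\Omega_1$ at $x_0$.*

*Proof.* From $K\le\hat c\le c+K$ and (3.13) we obtain

$$
V(x_0)=-F(0,\varepsilon)=\hat\Phi(\varepsilon)-\int_\varepsilon^{\varepsilon+\sigma_1}\hat c+\int_\Psi^{\Psi+\sigma_1}\hat c\ \ge\ \hat\Phi(\varepsilon)-G.
$$

On $\partial\Omega_1\cap\partial\Omega$ we have $V\le-F(0,s)\le V(x_0)$. On the rest of $\partial\Omega_1$ either $u=t_1$ or $|x-x_0|=\rho$. There (3.6) and $-F\le\hat\Phi$ give $V\le\hat\Phi(\varepsilon)-2G$.

It remains to exclude a maximum at a point $x_1\in\Omega_1$. At such a point $V\ge V(x_0)$, and hence

$$
q\ \ge\ F(u,s)-F(0,\varepsilon)-Gu/t_1\ \ge\ \hat\Phi(\varepsilon)-\hat\Phi(s)-2G. \tag{3.16}
$$

If $q(x_1)>0$, then (3.2), (3.12), (3.15), and $w\ge K$ give $|D^2u|^2\lesssim KM+K|D^2u|$. So in any case $q\le o(M)$ at $x_1$. By (3.16) we get $\Phi(s)\ge M/3$, and therefore $\Phi(s+\sigma_1)\ge\Phi(s)-G\ge M/4$. Now (3.4) and (3.14) show that $LM/w=o(1)$ and $1/t_1\le c(s)$.

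The second inequality in (3.16) gives $q\ge-2G$. The first one, together with (3.15) and $F(0,s)\ge F(0,\varepsilon)$, gives $q\ge-2Gc(s)u$. Thus $q\ge-2G\min\{1,cu\}$. By (3.14), (3.15), and (2.3),

$$
\frac{(2m+F_t)\,q}{w}\ge-8G\,\frac mc\ge-8GM.
$$

Dividing (3.2) by $w$ and using (3.12), we arrive at

$$
0\ge2|D^2u|^2-C+10GM-8GM-o(M)-o(1)|D^2u|,
$$

which is impossible. ∎

### 3.4. Rational barriers.

*Proof of Theorem* 3.2 *for $r>1$.* Here $G=A$. Since $\int_\varepsilon^{2\varepsilon}c\gtrsim k(\varepsilon)\gtrsim M$, we have $\sigma_1\le\varepsilon$. Because $c(\Psi)/c(2\varepsilon)\to0$, it follows that

$$
-F_t(0,\varepsilon)=\int_\varepsilon^{\varepsilon+\sigma_1}c^2-\int_\Psi^{\Psi+\sigma_1}c^2\ \ge\ \tfrac12\,c(2\varepsilon)\,A=2^{-(r+3)/2}A\,c(\varepsilon).
$$

By Lemma 3.4, at $x_0$ we have

$$
0\le\partial_nV=\partial_nq-w\,\partial_ns+(G/t_1-F_t)\,\partial_nu.
$$

Now $\partial_nu(x_0)\le-\sqrt{\psi_0}/2$, $w\le\hat c(\varepsilon)$, and $|\partial_ns|\le h$. With (3.7) we conclude that

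$$
2^{-(r+5)/2}\sqrt{\psi_0}\,A\le2h+o(1).
$$

This is a contradiction for sufficiently large $A$. ∎

### 3.5. The logarithmic barrier.

For $r=1$ the preceding argument fails, because $-F_t\le m=\sqrt\mu\,c$. We use instead the solution of the Riccati equation that is singular at $t=0$.

*Proof of Theorem* 3.2 *for $r=1$.* Let $a:=\sqrt\mu$, so that $c=a/\sigma$, $G=A/a$, and $1/a=L\le M$. By (3.13), $\sigma_1=(e^{A/\mu}-1)\varepsilon$ and $\Phi(\sigma_1)\ge M/3$. Set $t_2:=1/(2\hat c(\sigma_1))$. By (3.5) we have $\hat c(\sigma_1)\le2c(\sigma_1)$, hence $t_2\ge\sigma_1/4$, and

$$
t_2=o(M^{-N})\ \text{ for every }N,\qquad \ln(t_2/\varepsilon)\ge A/\mu-3\ge0. \tag{3.17}
$$

We work in

$$
\Omega_2:=\{x\in\Omega\mid|x-x_0|<M^{-2},\ u(x)<t_2\}\subset\Omega_1,
$$

where $\theta_1\ge-1$. Define the smooth function

$$
E(\xi):=\int_0^\xi\frac{\eta\coth\eta-1}{\eta^2}\,d\eta.
$$

Since $0\le\eta\coth\eta-1\le\min\{\eta^2/3,\eta\}$, we have $0\le E(\xi)\le\frac13+\ln_+\xi$ for $\xi\ge0$. We claim that, with $\xi:=au/s$,

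$$
q+aE(\xi)\le\min\Big\{M+1,\ 3+\frac s{2t_2}\Big\}\quad\text{on }\overline\Omega_2. \tag{3.18}
$$

The first bound holds because $au\le\Psi$, so that $aE(\xi)\le1+\Phi(s)$. For the second, Lemma 3.4 gives

$$
q\le F(u,s)-F(0,\varepsilon)+1\le F(u,s)-F(0,s)+\frac s{2t_2}+1.
$$

Here $F(0,s)-F(u,s)=\int_s^\Psi\big(w(u,\cdot)-w(0,\cdot)\big)$ has a nonnegative integrand. If $\xi>1$, then (3.14) shows that this integral is at least

$$
\int_s^{au}\Big(c\tanh(cu)-\frac1{2t_2}\Big)d\sigma\ \ge\ a\int_1^\xi\frac{\tanh\eta}\eta\,d\eta-\frac a2\ \ge\ a(\ln\xi-1).
$$

This proves (3.18).

Let $A_0:=1+2h/\sqrt{\psi_0}$, $A_1:=6+2A_0$, and $\gamma:=\mu/(6A_1)$, and fix $A\ge6A_1(A_0+5)$. Define $b$ by

$$
b(0)=\varepsilon,\qquad b'(0)=A_0,\qquad b''(t)=-\frac\gamma{\varepsilon+t}.
$$

Then $b(t)\le\varepsilon+A_0t$, and by (3.17)

$$
\frac{b(t_2)}{t_2}\le1+A_0+\gamma-\gamma\ln\frac{t_2}\varepsilon\le A_0+2-\frac A{6A_1}\le-3.
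$$

With $\theta_2:=-2M^5|x-x_0|^2$ we consider

$$
W:=u\big(q+aE(au/s)+\theta_2\big)-s+b(u).
$$

By (3.18) we have $W\le3u-s/2+b(u)$ on $\overline\Omega_2$. Moreover, $W\le0$ on each part of $\partial\Omega_2$:

- On $\partial\Omega$ we have $W=\varepsilon-s$.
- Where $u=t_2$, we have $W\le3t_2+b(t_2)$.
- Where $|x-x_0|=M^{-2}$, we have $W\le u(1-M+A_0)+\varepsilon-s$.

On the other hand, $W(x_0)=0$ and

$$
\partial_nW(x_0)=-\partial_ns+A_0\,\partial_nu\le h-A_0\sqrt{\psi_0}/2<0.
$$

Hence $W$ attains a maximum $\omega>0$ over $\overline\Omega_2$ at some point $x_1\in\Omega_2$. There $s\le6u+2b(u)\le A_1(\varepsilon+u)$, so that

$$
|b''(u)|\le m(s)/6,\qquad s=o(M^{-N})\ \text{ for every }N. \tag{3.19}
$$

For $t>0$ set

$$
\tilde F(t,\sigma):=\frac{\sigma-b(t)+\omega}t-aE(at/\sigma).
$$

Then $q-\tilde F(u,s)+\theta_2=(W-\omega)/u$ has the local maximum $0$ at $x_1$. With $\xi=at/\sigma=ct$ and $\chi(t):=b(t)-\omega-tb'(t)$, differentiation gives

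$$
\tilde F_\sigma=c\coth(ct),\qquad \tilde F_t=-\frac at\coth\xi+\frac\chi{t^2},
$$

$$
t\,R_{\tilde F}=-m-b''+\frac{\xi\coth\xi-1}{t^2}\,\big(2\chi-at\coth\xi\big).
$$

In particular, (3.1) holds for $\tilde F$ with $K=0$.

From $\chi'=-tb''\le\gamma$ we get $\chi\le\varepsilon+\gamma t$. Hence $2\chi-at\coth\xi\le2\sigma$ for $\sigma\ge\varepsilon$, and the last term of $tR_{\tilde F}$ is at most $2\xi^2\sigma/(3t^2)=2m/3$. By (3.19),

$$
u\,R_{\tilde F}\le-m/6\quad\text{at }x_1.
$$

The other coefficients in (3.2) are harmless. We have $u\tilde F_\sigma\le1+\xi=1+mu/a$, and $W(x_1)=\omega$ gives

$$
u\tilde F_t=-a\big(\coth\xi-1/\xi\big)-aE(\xi)-q-\theta_2-b'(u).
$$

Since $|b'(u)|\le A_0+\Phi(\varepsilon)$, this is $O(M)$. Multiplying (3.2) by $u$ and using $|\nabla u|^2\ge\psi_0/4$, we obtain

$$
m\lesssim M^3(1+mu/a)+M(mu+M)+uM^5.
$$

As $u\le t_2$ and $1/a\le M$, (3.17) implies $m\lesssim M^3$. But $m=\mu/s\ge M^{-2}/s$, which contradicts (3.19). ∎

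## 4. Strict feasibility of minimizers.

The a priori estimate concerns solutions that are already known to be interior. A continuation argument turns it into our main result.

**Theorem 4.1** (Strict feasibility). *Let Assumption* 1 *hold and let $r\ge1$. For every $\mu\in(0,1]$ the problem* (2.2) *has a unique minimizer $q_\mu$, and $q_\mu$ is an interior solution. With $u_\mu:=Sq_\mu$ and a constant $C$ independent of $\mu$,*

$$
\max_{\overline\Omega}\ l\big(\psi-|\nabla u_\mu|^2\big)\le C. \tag{4.1}
$$

*Equivalently,* (1.1) *holds. If $r=1$ and* (3.3) *is satisfied, then even $\psi-|\nabla u_\mu|^2\ge e^{-C/\sqrt\mu}$.*

*Proof.* On the open set $X_+:=\{q\in X\mid\min s>0\}$ define

$$
T(q,\mu,\tau):=-\Delta q+\nu(u-\tau u^d)-2\operatorname{div}\big(\mu^rs^{-r}\nabla u\big)\in C^{0,\beta}(\overline\Omega).
$$

This mapping is real analytic for $\mu>0$, since $C^{1,\beta}(\overline\Omega)$ is a Banach algebra. By Schauder theory [7, Chapter 6], $\partial_qT$ is a compact perturbation of the isomorphism $-\Delta:X\to C^{0,\beta}(\overline\Omega)$. For $p\in X$ and $\varphi=Sp$ we have

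$$
\int_\Omega(\partial_qT\,p)\,\varphi\,dx=\int_\Omega p^2+\nu\varphi^2+2m|\nabla\varphi|^2+4c^2(\nabla u\cdot\nabla\varphi)^2\,dx.
$$

Hence $\partial_qT$ is injective, and therefore an isomorphism, at every point of $X_+$.

Fix $\mu$, and consider the set of $\tau\in[0,1]$ for which $T(\cdot,\mu,\tau)$ has a zero in $X_+$. It contains $\tau=0$, with $q=0$, and it is relatively open by the implicit function theorem.

To see that it is closed, apply Theorem 3.2 with $\tau u^d$ in place of $u^d$. This bounds $|q|$ and $1/s$ uniformly in $\tau$. Then $u$ is bounded in $W^{2,p}(\Omega)$ for every $p<\infty$, and by (2.4) so is $q$. Thus $q$ is bounded in $C^{1,\beta}(\overline\Omega)$, hence $u$ in $C^{3,\beta}(\overline\Omega)$, and finally $q$ in $X$. Closedness follows from the Arzelà–Ascoli theorem.

So an interior solution exists for $\tau=1$. By Lemma 2.2 it is the unique minimizer. The estimates follow from Theorem 3.2 and (2.3), because $l=\sqrt\mu\,\Phi-\mu\ln\Psi$ for $r=1$ and $l=k^2/(r(r-1))$ for $r>1$. ∎

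The function $\Phi$ measures distance in the Hessian metric of the barrier, and $|q|$ measures distance in the Hessian metric of the control cost. This suggests an extension to other costs. The condition that appears is self-concordance in the sense of [11].

*Assumption 2.* Let $I\ni0$ be an open interval. The function $j\in C^\infty(I)$ satisfies $j'(0)=0$, $j'(I)=\mathbb R$, $j''\ge1$, and

$$
|j'''|\le2\mu^{-1/2}(j'')^{3/2},
$$

that is, $j/\mu$ is self-concordant. We set $j=\infty$ outside of $I$.

Since sums of self-concordant functions are self-concordant, this holds for $j(q)=\frac12q^2-\mu\ln(q_{\max}^2-q^2)$, which is the logarithmic barrier treatment of the bounds $|q|\le q_{\max}$. It also holds for $j(q)=\frac12q^2+\frac1pq^p$ with an even integer $p\ge2$, provided that $\mu$ is small.

**Theorem 4.2.** *Let Assumptions* 1 *and* 2 *hold. Let $r=1$, let $\psi$ be constant, $H>0$ on $\partial\Omega$, and $0<\mu\le\min\{1,\psi/(4\operatorname{diam}\Omega)^2\}$. Then* (2.2), *with $\frac12\|q\|^2_{L^2(\Omega)}$ replaced by $\int_\Omega j(q)\,dx$, has a unique minimizer. It belongs to $X$, takes its values in a compact subset of $I$, and its state satisfies $|\nabla u|^2<\psi$ on $\overline\Omega$.*

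*Proof.* The left hand sides of (2.4) and (2.5a) become $\Delta y$ with $y:=j'(q)$. We take $y\in X$ as the unknown. The proof of Lemma 2.2 and the continuation argument above then carry over, with $T$ smooth instead of analytic. It thus suffices to bound $|y|$ and $1/s$ a priori. In this proof constants may depend on $\mu$ and $j$.

Let $a:=\sqrt\mu$, $\kappa:=(j'')^{-1/2}\le1$, and $\Gamma(q):=\int_0^q1/\kappa$. By assumption $|\kappa'|\le1/a$. Since $j'$ is unbounded near each finite endpoint of $I$, it follows that $a\kappa(q)\le\operatorname{dist}(q,\partial I)$. Hence the sublevel sets of $|\Gamma|$ are compact in $I$. It is therefore enough to bound

$$
P:=|\Gamma(q)+\lambda u|+\Phi(s)
$$

for one fixed $\lambda>0$.

If $P$ is maximal at a boundary point, then $\partial_ns\le0$ there, as in the proof of (3.7). By (2.5c) this forces $s=\psi$, and so $\max P=0$.

At an interior maximum we may assume $\Gamma+\lambda u\ge0$, after a change of sign that also reflects $j$. Then $q\ge-\lambda U$ and $\nabla\Gamma=c\nabla s-\lambda\nabla u$. Further,

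$$
\Delta\Gamma=\kappa\Delta y+\kappa'|\nabla\Gamma|^2,\qquad \Delta\Phi=2c|D^2u|^2-2c\kappa\,\nabla u\cdot\nabla\Gamma+\frac{c^2}a|\nabla s|^2.
$$

Adding these to $\lambda\Delta u=-\lambda q$, we find

$$
0\ge\kappa\big(g+2mq+2c\lambda|\nabla u|^2\big)+2c|D^2u|^2+\frac{2\lambda c\,\nabla u\cdot\nabla s-\lambda^2|\nabla u|^2}a-\lambda q.
$$

Divide by $c\ge a/\psi$, and use $|\nabla u\cdot\nabla s|\le2\psi|D^2u|$ and Young's inequality. This gives, with $C_1$ independent of $\lambda$,

$$
0\ge\frac{q^2}{2d}+\kappa\Big(\frac gc+2aq+2\lambda|\nabla u|^2\Big)-C_1\lambda^2. \tag{4.2}
$$

Choose $q_1,\kappa_1>0$ with $\kappa\ge\kappa_1$ on $[-q_1,q_1]\subset I$. Then choose $\lambda$ such that

$$
\lambda U\le q_1,\qquad C_1\lambda^2\le\min\{q_1^2/(4d),\ \kappa_1\lambda\psi/4\}.
$$

If $q>q_1$ at the maximum, then (4.2) gives $\kappa|g|/c\ge q^2/(4d)$. This bounds $c$, $q$, and $1/\kappa$, and hence $P$. If $|q|\le q_1$, then either $s\ge\psi/2$, or (4.2) and $aU\le\psi/4$ give $|g|/c\ge\lambda\psi/4$. Again $P$ is bounded. ∎

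## 5. Consequences for the central path.

We return to the quadratic cost. Theorem 4.1 shows that the central path can be followed by Newton's method in function space, for every order of the barrier.

**Corollary 5.1.** *Let Assumption* 1 *hold and let $r\ge1$. The mapping $(0,1]\ni\mu\mapsto q_\mu\in X$ is real analytic. For every $\mu_*\in(0,1)$ there are $\eta,\eta',C_*>0$ with the following property. Let $\mu,\mu'\in[\mu_*,1]$ with $|\mu-\mu'|\le\eta'$, and let $\|q-q_\mu\|_X\le\eta$. Then $q\in X_+$, and the Newton step for $T(\cdot,\mu',1)=0$ starting from $q$ yields $q^+\in X_+$ with*

$$
\|q^+-q_{\mu'}\|_X\le C_*\|q-q_{\mu'}\|_X^2\le\eta.
$$

*Proof.* Analyticity follows from the analytic implicit function theorem and uniqueness. The set $\{q_\mu\mid\mu_*\le\mu\le1\}$ is therefore a compact subset of $X_+$. A uniform neighborhood of it lies in $X_+$, and on such a neighborhood, if it is small enough, $(\partial_qT)^{-1}$ and $\partial_q^2T$ are bounded. The usual estimate for Newton's method gives $C_*$. It remains to take $\eta\le1/(4C_*)$ small enough, and then $\eta'$ such that $\|q_\mu-q_{\mu'}\|_X\le\eta$. ∎

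Starting close to the path, every $\mu_*>0$ is thus reached in finitely many Newton steps, all of them strictly feasible. We do not estimate their number.

The rates of [15, section 5] were derived for a control-to-state mapping with values in $C^1(\overline\Omega)$, which $S$ is not if $d\ge2$. They now follow in our setting by the standard duality argument.

**Corollary 5.2.** *Let Assumption* 1 *hold, $r\ge1$, and $\mu\in(0,1]$. Then $J(q_\mu)\ge J(\bar q)$ and*

$$
J(q_\mu)-J(\bar q)+\tfrac12\|q_\mu-\bar q\|^2_{L^2(\Omega)}\le C\mu.
$$

*Proof.* The first inequality holds because $q_\mu$ is feasible. Let $s_\mu$ be the slack and $m_\mu:=m(s_\mu)$. Taking $\tilde q=0$ in (2.6) gives $\int_\Omega m_\mu|\nabla u_\mu|^2\,dx\le C$. Where $|\nabla u_\mu|^2\le\psi_0/2$ we have $m_\mu\le(2/\psi_0)^r$. Hence $\|m_\mu\|_{L^1(\Omega)}\le C$.

By (2.6), $q_\mu$ is a stationary point of the quadratic functional

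$$
\mathcal L(q):=J(q)+\int_\Omega m_\mu(|\nabla Sq|^2-\psi)\,dx.
$$

Therefore

$$
J(\bar q)\ge\mathcal L(\bar q)\ge J(q_\mu)-\int_\Omega m_\mu s_\mu\,dx+\tfrac12\|\bar q-q_\mu\|_{L^2(\Omega)}^2.
$$

Since $m_\mu s_\mu=\mu\,m_\mu^{1-1/r}$, Hölder's inequality completes the proof. ∎

## 6. Examples.

The first example shows that (1.1) cannot be improved under Assumption 1. The second shows that Theorem 4.1 depends on the control being distributed.

### 6.1. Sharpness.

Let $\Omega$ be the unit ball in $\mathbb R^d$, $\varrho:=|x|$, and $\nu=1$. We take the polynomial data

$$
\bar u:=\frac{d+1}{2d}(1-\varrho^2)-\frac{1-\varrho^4}4,\qquad\psi:=|\nabla\bar u|^2+1-\varrho^2,\qquad u^d:=\bar u+2d(d+2).
$$

Since $\partial_n\bar u=-1/d$ on $\partial\Omega$, we have $\psi>0$ on $\overline\Omega$.

**Proposition 6.1.** *For these data, every $d\ge1$, and every $r\ge1$,*

$$
\liminf_{\mu\to0}\ \max_{\overline\Omega}\ l\big(\psi-|\nabla u_\mu|^2\big)>0.
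$$

*Thus, for small $\mu$, the minimal slack is at most $e^{-1/(C\mu)}$ if $r=1$, and at most $C\mu^{r/(r-1)}$ if $r>1$.*

*Proof.* Let $\bar q:=-\Delta\bar u=d+1-(d+2)\varrho^2$. Then $\Delta\bar q=\bar u-u^d$ in $\Omega$ and $\bar q=-1$ on $\partial\Omega$. For a feasible control $q$ with state $u$, Green's formula gives

$$
J'(\bar q)(q-\bar q)=\int_{\partial\Omega}\partial_n(u-\bar u)\ge0,
$$

because $\partial_nu\ge-\sqrt\psi=\partial_n\bar u$ on $\partial\Omega$. So $\bar q$ solves (2.1).

By uniqueness $q_\mu$ is radial, and by Corollary 5.2 it converges to $\bar q$ in $L^2(\Omega)$. Let a prime denote $\partial_\varrho$. Below, $o(1)$ refers to $\mu\to0$ and is uniform in $\varrho\in[\frac12,1]$. On this interval, convergence of the radial states in $H^2(\Omega)$ gives

$$
u_\mu'=\bar u'+o(1)<0,\qquad s_\mu=1-\varrho^2+o(1).
$$

Integrating (2.4) over the ball of radius $\varrho$ yields $(q_\mu-\bar q)'=2m_\mu|u_\mu'|+o(1)$. Since $q_\mu-\bar q=1$ at $\varrho=1$, we obtain

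$$
q_\mu-\bar q=1-Y_\mu+o(1),\qquad Y_\mu(\varrho):=\int_\varrho^12m_\mu|u_\mu'|.
$$

Hence $Y_\mu\to1$ in $L^2(\frac12,1)$. As $m_\mu\to0$ uniformly on $[\frac12,\frac34]$, it follows that $Y_\mu(\frac12)\to1$. By monotonicity of $Y_\mu$, we have $-o(1)\le q_\mu-\bar q\le1+o(1)$ on $[\frac12,1]$.

The slack of a radial state satisfies $s'=\psi'+2u'q+2(d-1)(u')^2/\varrho$. Applying this to $u_\mu$ and to $\bar u$, we find for small $\mu$

$$
s_\mu'=-2\varrho+2u_\mu'(q_\mu-\bar q)+o(1)\le-\tfrac12\quad\text{on }[\tfrac12,1].
$$

Consequently,

$$
l(s_\mu(1))-l(s_\mu(\tfrac12))=-\int_{1/2}^1m_\mu s_\mu'\,d\varrho\ \ge\ \frac{Y_\mu(\frac12)}{4\sqrt\Psi}.
$$

Since $l(s_\mu(\frac12))\to0$, the assertion follows. ∎

### 6.2. A scalar control.

The framework of [15] also admits finite dimensional control spaces. Let $u_1\in C_c^\infty(\Omega)$ and $x_*\in\Omega$ with $\nabla u_1(x_*)\ne0$. Consider controls $q\in\mathbb R$ with state $u=qu_1$ and cost $\frac12q^2$, and let

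$$
\psi:=|\nabla u_1|^2+|x-x_*|^2.
$$

The feasible controls form the interval $[-1,1]$, and on it the slack is at least $|x-x_*|^2$. If $1\le r<d/2$, the barrier functional and its derivative with respect to $q$ are therefore bounded on $[-1,1]$. When $u^d$ is a sufficiently large multiple of $u_1$, the minimizer of the barrier problem is $q=1$ for every $\mu\in(0,1]$, and its state touches the bound at $x_*$. Hence no analysis at that level of generality can give a condition on $r$ that is independent of the dimension.
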